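# Path-Length Bounds for Tracking the Best Expert on a Switching Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-length bounds show that the best expert is easy to track when the losses move slowly, but they let the learner change its prediction in every round. We ask how many changes are needed. For $K$ experts, $T$ rounds, a comparator with $S$ pieces, path-length $P$ and a hard budget of $B$ switches, we determine the minimax tracking regret up to constant factors. The full path-length bound takes $\Theta(\sqrt{ST\log K})$ switches, whatever the value of $P$. Below this budget, the regret grows as $B^{-3}$ until it meets the worst-case rate. For online matrix prediction with $K\ge B/S$, we determine the minimax regret up to logarithmic factors and find $B^{-2}$ in place of $B^{-3}$. Thus, in slowly moving environments, a switching budget makes matrices polynomially harder than experts.

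## 1 Introduction

We consider prediction with advice from $K\ge2$ experts. In round $t=1,\dots,T$, the learner picks an expert $I_t$, possibly at random, and then sees a loss vector $\ell_t\in[0,1]^K$. The losses are fixed before the game starts. The tracking regret is
$$\mathrm{TR}(T,S)=\mathbb E\sum_{t=1}^T\ell_t[I_t]-\min_{\mathcal E_1,\dots,\mathcal E_T}\sum_{t=1}^T\ell_t[\mathcal E_t],$$
where the minimum ranges over sequences of experts with at most $S-1$ switches.

Lu and Zhang (2019) showed that optimistic descent on a clipped simplex (OCS) achieves $\mathrm{TR}(T,S)=O(\sqrt{SP_\infty\log(KT/S)}+S)$. Here
$$P_\infty=\sum_{t=1}^T\delta_t^2,\qquad \delta_t=\|\ell_t-\ell_{t-1}\|_\infty,\qquad \ell_0=0$$
is the path-length of the losses. In this guarantee the comparator switches rarely and the losses move slowly, yet the learner may switch all the time. How much of the bound survives if the learner must also switch rarely?

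We require that $I_t\ne I_{t-1}$ in at most $B$ rounds, with probability one. Unless stated otherwise, the learner knows $T$, $S$ and a number $P\in(0,T]$ with $P_\infty\le P$. Write $\Gamma=S\log(K+2)$. Our first result is that, once $B$ exceeds a constant multiple of $\Gamma$, the minimax tracking regret is
$$\Theta\left(\sqrt{P\Gamma}+\min\left\{\frac{T\Gamma}{B},\ \frac{\sqrt P\,T^{3/2}\,\Gamma^2}{B^3}\right\}\right).\tag{1}$$
Our second result concerns online matrix prediction in dimension $K\ge B/S$. Up to factors polylogarithmic in $K$ and $T$, its minimax tracking regret is
$$\sqrt{PS}+\min\left\{\frac{TS}{B},\ \frac{\sqrt P\,T^{3/2}\,S}{B^2}\right\}.\tag{2}$$
For example, take $S=P=1$, $K=T$ and $B=\sqrt T$. Existing algorithms for experts guarantee regret $\tilde O(\sqrt T)$ under this budget. We show that the optimum is polylogarithmic for experts and $\tilde\Theta(\sqrt T)$ for matrices.

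The algorithm behind (1) can follow a greedy rule that switches far more often than the budget allows. It charges this rule a price per switch, so a learner that follows it for long must be earning negative regret. These earnings then pay for a higher price. The algorithm behind (2) solves a ridge regression problem over square roots of density matrices, and replaces its many small updates by a few random large ones.

## 2 Related Work

### 2.1 Path-Length Bounds

Chiang et al. (2012) and Rakhlin and Sridharan (2013) developed optimistic mirror descent and its path-length bounds on static regret. Wei et al. (2016) and Lu and Zhang (2019) obtained such bounds for the tracking regret of Herbster and Warmuth (1998). Chen et al. (2021) replaced $P_\infty$ by the path-length of the comparator's own losses. None of these works limits the learner's switches.

Bounds for experts often carry over unchanged to matrices, which Warmuth (2007) called a free matrix lunch. Steinhardt and Liang (2014) showed that static path-length bounds do so.

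### 2.2 Limited Switching

The lazy algorithms of Kalai and Vempala (2005) and Geulen et al. (2010) switch $O(\eta T)$ times in expectation with learning rate $\eta$. At the rate required by a path-length bound, this is about $T\sqrt{S/P}$, which says nothing when $P\le S$. The closest work to ours is by Altschuler and Talwar (2018), who found the worst-case static regret $\tilde\Theta(\sqrt{T\log K}+T\log K/B)$ under a hard budget.

Daniely and Mansour (2019) bounded interval regret under switching costs. For convex losses, Sherman and Koren (2021), Agarwal et al. (2023) and Mhaisen and Iosifidis (2026) gave bounds polynomial in the dimension. These guarantees do not improve when the losses move slowly. To our knowledge, the last terms of (1) and (2) are new, both as upper and as lower bounds.

## 3 Algorithms

We describe three components, combine them, and then discuss tuning. Throughout, $x_t[i]=\ell_t[i]-\min_k\ell_t[k]$ is the *excess loss*. Replacing $\ell_t$ by $x_t$ leaves the regret unchanged, and $\|x_t-x_{t-1}\|_\infty\le2\delta_t$. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, and $\mathcal D$ denotes relative entropy.

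### 3.1 Components

**Optimistic descent above a floor.** For $N$ experts with loss vectors $v_t\ge0$, let $\mathcal Q=\{q:q[i]\ge1/N,\ \sum_iq[i]=2\}$. Starting from the uniform $\tilde q_1\in\mathcal Q$, set
$$q_t=\arg\min_{q\in\mathcal Q}\ \eta\langle q,v_{t-1}\rangle+\mathcal D(q\|\tilde q_t),\qquad
\tilde q_{t+1}=\arg\min_{q\in\mathcal Q}\ \eta\langle q,v_t\rangle+\mathcal D(q\|\tilde q_t),\tag{3}$$
and output the distribution $w_t[i]=q_t[i]-1/N$. This is OCS with the floor subtracted before playing. The subtraction is the shifted entropy of Buchbinder et al. (2012).

**The greedy rule.** For real $n\in[1,T]$, let $\lambda=2\sqrt P\,T^{3/2}/n^2$. The rule $\mathrm{Greedy}(n)$ selects a minimizer of the latest loss vector and follows it. When the excess loss since the selection reaches $\lambda$, the rule *resets* and selects again. This is the rent-or-buy principle of competitive analysis. We write $A_t$ for its expert in round $t$, and define its priced loss
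$$y_t=x_t[A_t]+\lambda\,\mathbf 1\{\text{reset at the end of round }t\}.$$

**Lazy sampling.** Given distributions $p_1,p_2,\dots$, draw $I_1\sim p_1$ and let $\epsilon_t=\mathrm{TV}(p_t,p_{t+1})$. With probability $\epsilon_t/(1+\epsilon_t)$, *jump*: draw $I_{t+1}$ from $(p_{t+1}-p_t)_+/\epsilon_t$. Otherwise, keep $I_t$ with probability $\min\{1,p_{t+1}[I_t]/p_t[I_t]\}$. If it is not kept, *refresh*: draw $I_{t+1}\sim p_{t+1}$. This is a variant of the shrinking dartboard of Geulen et al. (2010).

### 3.2 Proposed Algorithm

We add the greedy rule as an expert with index $0$, and raise its price whenever it has cost the learner too many switches.

> **Algorithm 1: Lazy OCS (LOCS).** Input: $n_0$ and $B$. For stages $j=0,1,\dots$:
>
> 1. Set $n_j=4^{-j}n_0$, $\lambda_j=2\sqrt P\,T^{3/2}/n_j^2$ and $m_j=\sqrt{n_j\Gamma}$.
> 2. Start a new copy of $\mathrm{Greedy}(n_j)$. Start a new copy of (3) on the experts $0,\dots,K$, with $\eta=m_j/(n_j\lambda_j)$ and $v_t=(y_t,x_t)$. For the round preceding the stage, take $y=0$.
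> 3. In each round, apply lazy sampling to $p_t[i]=w_t[i]+w_t[0]\mathbf 1\{A_t=i\}$, $i\in[K]$.
> 4. Let $C_j$ be the sum of $w_t[0]$ over the reset rounds of this stage. End the stage once $C_j\ge800m_j$.
>
> *Safeguard.* If the sampler is about to exceed $2\lfloor B/4\rfloor$ switches in total, follow $\mathrm{Greedy}(B/4)$ for the rest of the game.

**Theorem 1.** *Let $c_1=10^5$ and $c_1\Gamma\le B\le T$. With $n_0=\min\{T,B^2/(c_1^2\Gamma)\}$, LOCS makes at most $B$ switches and satisfies*
$$\mathrm{TR}(T,S)=O\big(\sqrt{P\Gamma}+\sqrt P\,T^{3/2}\Gamma^2/B^3\big).$$
*A variant without expert $0$ achieves $O(\sqrt{T\Gamma}+T\Gamma/B)$ on the same budget. The better of the two attains (1).*

**Theorem 2.** *Let $2\Gamma\le B\le T$. For every learner with at most $B$ switches, some loss sequence with $P_\infty\le P$ forces a tracking regret of at least the order (1).*

**Remark 1.** Put $r=\sqrt{T\Gamma}/B$. For $r\ge1$, the rate (1) is $\min\{r\sqrt{T\Gamma},\,r^3\sqrt{P\Gamma}\}$. So $\Theta(\sqrt{T\Gamma})$ switches are necessary and sufficient for the unrestricted rate $\sqrt{P\Gamma}$, for every $P$. We have not optimized the constants.

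### 3.3 Parameter Tuning

If $P_\infty$ is unknown, try the guesses $P=4^kT^{-3}$ for $k=0,1,\dots$. Restart with the next guess when the path-length since the last restart exceeds the current guess. At most $J=O(\log T)$ runs occur, and we give each the budget $\lfloor B/J\rfloor-2$.

The analysis of LOCS applies to any $P>0$, any initial vector $\ell_0$ and any prefix of the game. It therefore covers each run except for its last round, which costs at most $1$. Provided that $\lfloor B/J\rfloor-2\ge c_1\Gamma$, summing a geometric series gives
$$\mathrm{TR}(T,S)=O\big(\sqrt{P_\infty\Gamma}+\sqrt{P_\infty}\,T^{3/2}\Gamma^2\log^3T/B^3+\log T\big).$$

## 4 Extension to Online Matrix Prediction

The learner now picks $W_t$ from the set $\Omega_K$ of positive semidefinite $K\times K$ matrices of trace one. It loses $\mathrm{Tr}(W_tZ_t)$, where $Z_t$ is symmetric and $\|Z_t\|_{\rm op}\le1$. Comparators are sequences in $\Omega_K$ with at most $S-1$ changes, and a switch is a round with $W_t\ne W_{t-1}$. The path-length uses $\delta_t=\|Z_t-Z_{t-1}\|_{\rm op}$ and $Z_0=0$.

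Our algorithm has parameters $n\in[T]$ and $\eta>0$. Set
$$N=K+1,\qquad h=\lceil\log_2T\rceil,\qquad b=\lceil T/n\rceil,\qquad a=\min\{2,\sqrt{bP/n}\}.$$
It works in blocks and keeps a matrix $\rho$, initially $I/N$, in the clipped spectraplex $\tilde\Omega=\{W\in\Omega_N:W\succeq I/(NT^2)\}$.

**Blocks.** Within a block we number the rounds $s=1,\dots,\tau$, and $Z_0$ denotes the last loss before the block. Let $z$ be a unit eigenvector for its smallest eigenvalue, and put
$$X_s=\big(Z_s\oplus z^\top Z_sz\big)+\big(2a-\lambda_{\min}(Z_0)\big)I_N .$$
The extra coordinate plays the role of the greedy rule. We play $W\in\Omega_N$ by adding $W_{NN}zz^\top$ to its upper left $K\times K$ block. The resulting loss is $\mathrm{Tr}(WX_s)$, up to a shift shared by all predictions. Define
$$\Phi(G)=\min_{W\in\Omega_N}\mathrm{Tr}(WG)+\frac6\eta\mathcal D(W\|\rho),\qquad \mathcal D(W\|\rho)=\mathrm{Tr}\,W(\log W-\log\rho).$$
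The block ends with the game, or at the first round $\tau$ in which one of the following holds:
$$\text{(a) }\tau=b,\qquad\text{(b) }\sum_{s\le\tau}\delta_s^2>P/n,\qquad\text{(c) }\Phi\big(2(\tau+1)X_0\big)>1/\eta .$$

**Ridge regression.** Let $\psi=\rho^{1/2}$ and $\mathcal H=\{x\in\mathbb R^{N\times N}:\mathrm{Tr}(x^\top\psi)=0\}$, with Frobenius norm $|\cdot|$. For $x\in\mathcal H$ and $0\le s<\tau$, define
$$W(x)=\frac{(\psi+x)(\psi+x)^\top}{1+|x|^2},\qquad f_s(x)=\mathrm{Tr}\big((\psi+x)^\top X_s(\psi+x)\big),\qquad F_s(x)=\frac{|x|^2}\eta+\sum_{r=1}^sf_r(x).$$
Minima and gradients of these functions are taken in $\mathcal H$.

**Excursions.** Let $m=2^L$ with $0\le L\le h$, and let $0<\gamma\le1/(8mh^2)$. Suppose vectors $g_1,\dots,g_m$ arrive online and $g_0$ is known. Write $g_J=\sum_{t\in J}g_t$ and $\gamma_k=\gamma(1+1/h)^{L-1-k}$. An *excursion* selects at most one of the following options in advance.

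- For each $0\le k<L$ and each dyadic interval of length $2^{k+1}$ with left half $J$ and right half $J'$: with probability $2h\gamma_k2^k$, set $\xi_t=-g_J/(2h\,2^k)$ for all $t\in J'$.
- For each $t\le m$: with probability $4\gamma$, set $\xi_t=-g_{t-1}$.

All other $\xi_t$ are zero. The probabilities sum to at most $(e+4)\gamma mh^2<1$.

> **Algorithm 2: Lazy descent on the clipped spectraplex (LOCSP).** In each block:
>
> 1. If $\Phi(2X_0)>1/\eta$, the block has one round by (c). Play $zz^\top$ and go to Step 4.
> 2. In each round $s\le24h^2$, play $W(y)$ with *center* $y=\arg\min(F_{s-1}+f_{s-1})$.
> 3. Split the remaining rounds into phases. For a phase starting after round $s$:
>    - its length $m$ is the largest power of two not exceeding $s/(24h^2)$, and its center is $y=\arg\min F_s$;
>    - set $\gamma=3/s$, and give $\mathcal H$ the inner product for which $(x,x)$ is $\gamma$ times the quadratic part of $F_s(x)$;
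>    - define $g_t$ by $2(g_t,x)=\langle\nabla f_{s+t}(y),x\rangle$, run an excursion, and play $W(y+\xi_t)$ in round $s+t$.
> 4. When the block ends, replace $\rho$ by $\rho'=\arg\min_{W\in\tilde\Omega}\mathrm{Tr}\big(W\sum_{s=1}^\tau X_s\big)+\frac{12}\eta\mathcal D(W\|\rho)$.

**Theorem 3.** *There is a constant $c_2$ such that the following holds for $c_2h^3\log(KT)\le B\le T$. With a suitable $n=\Theta(B/h^3)$ and $\eta=\min\{n/(8aT),\sqrt{S\log(KT)/(h^2P)}\}$, LOCSP makes at most $B$ switches and satisfies*
$$\mathrm{TR}(T,S)=O\left(h\sqrt{PS\log(KT)}+S\log(KT)\min\left\{\frac{Th^3}B,\ \frac{\sqrt P\,T^{3/2}h^6}{B^2}\right\}\right).$$

**Theorem 4.** *Let $8S\le B\le T$, $d=\min\{K,\lfloor B/S\rfloor\}$ and $\Lambda=1+\log\frac B{Sd}$. For every learner with at most $B$ switches, some sequence of loss matrices with $P_\infty\le P$ forces*
$$\mathrm{TR}(T,S)=\Omega\left(\sqrt{PS}+\min\left\{\frac{TS}{B\Lambda},\ \frac{\sqrt P\,T^{3/2}S^2d}{B^3\Lambda^3}\right\}\right).$$

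**Remark 2.** For $K\ge B/S$ we have $d=\Theta(B/S)$ and $\Lambda=O(1)$, so Theorems 3 and 4 give (2). If $K\ge T^{3/4}$ and $P\le\sqrt{ST}$, the path-length bound therefore takes $\tilde\Theta(S^{1/4}T^{3/4})$ switches for matrices, against $\tilde\Theta(\sqrt{ST})$ for experts.

**Remark 3.** For $K<B/S$ our bounds do not match. Theorem 4 shows that the factor $\log^2K$ in the cubic term of (1) must become at least $K$, up to logarithms. Theorem 1, applied to a $T^{-2}$-net of the unit sphere, gives $\tilde O(\sqrt{PSK}+\sqrt P\,T^{3/2}S^2K^2/B^3)$ once $B$ exceeds a constant multiple of $SK\log T$.

## 5 Conclusion and Future Work

We have found the optimal trade-off between path-length, tracking regret and switches, for experts and for high-dimensional matrices. The exponent of the budget is three in the first case and two in the second. Two questions remain open. One is the exact dependence on $K$ in Remark 3. The other is whether an unknown $P_\infty$ must cost logarithmic factors.

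## Appendix A. Proof of Theorem 1

We use one lemma for each component. All lemmas are proved in Appendix E.

**Lemma 1.** *Let $\Delta_t=\|v_t-v_{t-1}\|_\infty$. Against any sequence of experts with at most $S-1$ switches, (3) has regret at most $2\eta\sum_t\Delta_t^2+2S\log(N+1)/\eta$. Moreover, for every expert $i$,*
$$\sum_t\mathrm{TV}(w_t,w_{t+1})\le2\eta\sum_t\Delta_t+2\eta\sum_tv_t[i]+2\log(N+1).$$

**Lemma 2.** *On any interval, $\mathrm{Greedy}(n)$ resets at most $n$ times, and*
$$\sum_t2\delta_t\le n\lambda,\qquad\sum_t4\delta_t^2\le n\lambda^2,\qquad\sum_ty_t\le5n\lambda,\qquad\sum_ty_t^2\le21n\lambda^2 .$$

**Lemma 3.** *Let $p_1,p_2,\dots$ be deterministic with $\sum_t\mathrm{TV}(p_t,p_{t+1})\le M$. Lazy sampling gives $I_t\sim p_t$. For every integer $k\ge8(M+1)$, it makes more than $2k$ switches with probability at most $2e^{-k/8}$.*

The distributions $p_t$ and the stages depend only on the losses. We first analyze them without the safeguard.

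**(i) One stage.** Consider a stage with $n_j\ge\Gamma$, and drop the index $j$. Lemma 2 gives
$$\sum_t\Delta_t\le\sum_t(2\delta_t+2y_t)\le11n\lambda,\qquad\sum_t\Delta_t^2\le\sum_t(4\delta_t^2+2y_t^2)\le43n\lambda^2 .$$
We also have $\sum_t\langle w_t,v_t\rangle=\sum_t\langle p_t,x_t\rangle+\lambda C$. Lemma 1 therefore yields
$$\sum_t\big(\langle p_t,x_t\rangle-x_t[\mathcal E_t]\big)\le88\lambda m-\lambda C.\tag{4}$$
Its second part, with $i=0$ and $m\ge\Gamma$, bounds the movement of $w_t$ by $22m+10m+2m=34m$. A reset moves an additional mass of at most $w_t[0]$. So $p_t$ moves by at most $34m+C$ within the stage.

**(ii) All stages.** We have $n_0\ge\Gamma$. If stage $j$ is completed, then $800\sqrt{n_j\Gamma}\le C_j\le n_j$, which implies $n_{j+1}\ge\Gamma$. Hence (i) applies to every stage.

Let $R_j=\lambda_jm_j$, so that $R_{j+1}=8R_j$. By (4), stage $j$ has regret at most $88R_j$. If it is completed, its regret is at most $-712R_j\le-88R_{j+1}$. Every completed stage thus has negative regret, and the last completed one pays for its successor. The total regret of $(p_t)$ is at most
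$$88R_0=176\sqrt{P\Gamma}\,(T/n_0)^{3/2}=O\big(\sqrt{P\Gamma}+\sqrt P\,T^{3/2}\Gamma^2/B^3\big).$$
Since $C_j\le800m_j+1$ and each restart moves $p_t$ by at most $1$, the total movement is at most $\sum_j836m_j\le1672B/c_1$.

**(iii) The budget.** After the safeguard is triggered, the learner makes at most $1+B/4$ further switches, so the budget is always respected. By Lemma 3 with $k=\lfloor B/4\rfloor$, the safeguard is triggered with probability at most $2e^{-k/8}=O(B^{-2})$. Excess losses are nonnegative, so by Lemma 2 it then adds at most $40\sqrt P\,T^{3/2}/B$ to the loss. This proves the first claim.

**(iv) The variant.** Run (3) on the $K$ experts with $v_t=x_t$ and $\eta=\min\{\sqrt{\Gamma/T},B/(c_1T)\}$. Sample lazily, and stop switching after $2\lfloor B/4\rfloor$ switches. By Lemma 1, the distributions have regret at most $2\eta T+2\Gamma/\eta$ and movement at most $4\eta T+2\Gamma\le6B/c_1$. By Lemma 3, stopping costs $O(T/B)$ in expectation.

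Finally, if $T\Gamma/B$ is the smaller term of the minimum in (1), then $B^2\le\Gamma\sqrt{PT}\le\Gamma T$. In that case $\sqrt{T\Gamma}\le T\Gamma/B$, so the variant attains (1). ∎

## Appendix B. Proof of Theorem 2

We smooth the random blocks used by Altschuler and Talwar (2018). Take $n=Sm\le T$ blocks of length $b=\lfloor T/n\rfloor$, grouped into $S$ segments of $m$ blocks. Leftover rounds have zero loss. In round $s$ of block $j$ the loss is
$$\frac ab\min\{s,b+1-s\}\,Y_j,\qquad a=\min\{1,b\sqrt{P/T}\},\tag{5}$$
where the $Y_j$ are independent and uniform on $\{0,1\}^K$. Then $\delta_t\le a/b$ in every round, so $P_\infty\le P$. The losses of block $j$ sum to $HY_j$, where
$$H\ge ab/4=\Omega\big(\min\{T/n,\ \sqrt P\,T^{3/2}/n^2\}\big).\tag{6}$$

Let $i_j$ be the learner's first expert in block $j$. It is independent of $Y_j$. Let $\sigma_j$ indicate a switch between two rounds of that block. The learner loses at least $HY_j[i_j](1-\sigma_j)$ in the block, so its expected total loss is at least $H(n/2-\mathbb E\sum_j\sigma_j)$.

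We use the following standard estimate. There is a constant $c_0\in(0,1]$ such that, for $m\ge\log(K+2)$, the minimum of $K$ independent $\mathrm{Bin}(m,1/2)$ variables has mean at most $m/2-c_0\sqrt{m\log(K+2)}$. Comparing with the best expert of each segment, the expected regret is at least
$$H\Big(c_0\sqrt{n\Gamma}-\mathbb E\sum_j\sigma_j\Big).$$

First take $m=\lfloor T/S\rfloor$. Then $b=1$ and all $\sigma_j$ vanish, which gives $\Omega(\sqrt{P\Gamma})$.

Next take $m=\lceil4B^2/(c_0^2S\Gamma)\rceil$, so that $n=\Theta(B^2/\Gamma)$. If $n\le T$, the regret is at least $HB$, and (6) gives the minimum in (1). If $n>T$, that minimum is $O(\sqrt{P\Gamma})$ and the first choice suffices. ∎

## Appendix C. Proof of Theorem 3

The blocks, the centers and the matrices $\rho$ depend only on the losses. The parameters satisfy $\sum_t\delta_t\le\min\{2T,\sqrt{PT}\}\le aT$ and $a\le1/(8\eta)$. The function $\Phi$ is monotone and concave, with $\Phi(0)=0$. We need two lemmas.

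**Lemma 4.** *If $G\succeq0$ and $\Phi(G)\le1/\eta$, then*
$$\min_{x\in\mathcal H}\ \frac{2|x|^2}\eta+\mathrm{Tr}\big((\psi+x)^\top G(\psi+x)\big)\le\Phi(G).$$

**Lemma 5.** *Fix vectors $g_0,g_1,\dots$ in a space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For every $m'\in[m]$ and $\theta\ge0$, an excursion satisfies*
$$\mathbb E\Big[\sum_{t=1}^{m'}\big(2(g_t,\xi_t)+\|\xi_t\|^2\big)+\theta\|\xi_{m'}\|\Big]\le-\gamma\Big\|\sum_{t=1}^{m'}g_t\Big\|^2+5\gamma\sum_{t=1}^{m'}\|g_t-g_{t-1}\|^2+10\gamma h^2\theta^2 .$$

**(i) One block.** We have $X_0\succeq2aI$ and $(X_0)_{NN}=2a$. For $s<\tau$, rules (a) and (b) give $\|X_s-X_0\|_{\rm op}\le a$, and hence
$$\tfrac12X_0\preceq X_s\preceq\tfrac32X_0.\tag{7}$$
The last round may violate (7), so we separate its increment. Put $E=X_\tau-X_{\tau-1}$ and $G=\sum_{s=1}^\tau X_s-E$. Then $\|E\|_{\rm op}\le\delta_\tau$ and $\frac\tau2X_0\preceq G\preceq2\tau X_0$. We claim that
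$$\mathbb E\sum_{s=1}^\tau\mathrm{Tr}(W_sX_s)\le\Phi(G)+\mathrm{Tr}(\rho E)+O(\eta h^2)\sum_{s=1}^\tau\delta_s^2.\tag{8}$$

If Step 1 applies, the learner loses at most $2a+\delta_1$, while $\Phi(G)=\Phi(X_0)>1/(2\eta)$. Then (8) follows from $2a+2\delta_1\le1/(2\eta)+4\eta\delta_1^2$.

Otherwise, rule (c) gives $\Phi(2\tau X_0)\le1/\eta$. By (7) and Lemma 4, the objective defining any center $y$ has minimum at most $1/\eta$. Hence $|y|\le1$.

For $s<\tau$ we have $\mathrm{Tr}(W(x)X_s)\le f_s(x)$, because $X_s\succeq0$. For the last round, let $y$ be its center and $u=y/|y|$, with $u=0$ if $y=0$. For the analysis only, define
$$f_\tau(x)=f_{\tau-1}(x)+2\delta_\tau\langle u,x\rangle,\qquad F_\tau=F_{\tau-1}+f_\tau .$$
The unit vector $(\psi+x)/|\psi+x|$ lies within distance $|x|$ of $\psi$, so $\mathrm{Tr}((W(x)-\rho)E)\le2\delta_\tau|x|$. Since $|y+\xi|\le\langle u,y+\xi\rangle+2|\xi|$, we obtain
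$$\mathrm{Tr}\big(W(y+\xi)X_\tau\big)\le f_\tau(y+\xi)+\mathrm{Tr}(\rho E)+4\delta_\tau|\xi|.\tag{9}$$
Lemma 4 and the inequality $2\delta_\tau|x|\le|x|^2/\eta+\eta\delta_\tau^2$ give
$$\min F_\tau\le\Phi(G)+\eta\delta_\tau^2.\tag{10}$$
For every center $y$ we have $|\psi+y|\le\sqrt2$. So, for every $s\le\tau$,
$$|\nabla f_s(y)-\nabla f_{s-1}(y)|\le2\sqrt2\,\delta_s.\tag{11}$$

Consider a round $s$ of Step 2. By (11), $|\nabla F_s(y)|\le2\sqrt2\delta_s$. The quadratic part of $F_s$ is at least $|x|^2/\eta$, so $F_s(y)\le\min F_s+2\eta\delta_s^2$. Therefore
$$f_s(y)\le\min F_s-\min F_{s-1}+2\eta\delta_s^2.\tag{12}$$

Now consider a phase that starts after round $s$ and lasts $m'\le m$ rounds. Let $\|\cdot\|$ be the norm of Step 3, so that $|x|^2\le(\eta/\gamma)\|x\|^2$. By (7), $\frac32X_0\preceq\gamma(X_1+\dots+X_s)$. Hence
$$0\le f_{s+t}(y+x)-f_{s+t}(y)-2(g_t,x)\le\|x\|^2.\tag{13}$$
Since $F_s(y+x)=\min F_s+\|x\|^2/\gamma$, the left inequality implies
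$$\min F_{s+m'}\ge\min F_s+\sum_{t=1}^{m'}f_{s+t}(y)-\gamma\Big\|\sum_{t=1}^{m'}g_t\Big\|^2 .$$
By (11), $\gamma\|g_t-g_{t-1}\|^2\le2\eta\delta_{s+t}^2$. The right inequality of (13) and Lemma 5 now give
$$\mathbb E\Big[\sum_{t=1}^{m'}f_{s+t}(y+\xi_t)+\theta\|\xi_{m'}\|\Big]\le\min F_{s+m'}-\min F_s+10\eta\sum_{t=1}^{m'}\delta_{s+t}^2+10\gamma h^2\theta^2.\tag{14}$$
In the phase containing round $\tau$, take $\theta=4\delta_\tau\sqrt{\eta/\gamma}$. This covers the last term of (9) at a cost of $160\eta h^2\delta_\tau^2$. In the other phases take $\theta=0$. Summing (12) and (14), and using (9), (10) and $\min F_0=0$, proves (8).

**(ii) The regret.** Let $V$ be the minimum value in Step 4. Split its entropy term into two halves, and apply the quantum Pinsker inequality $\mathcal D(W\|\rho)\ge\frac12\|W-\rho\|_1^2$ to one of them. This gives
$$V\ge\Phi(G)+\mathrm{Tr}(\rho E)-\eta\delta_\tau^2 .$$
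By (8), the learner's expected loss in the block is at most $V+O(\eta h^2)\sum_s\delta_s^2$.

For $U\in\Omega_N$, let $\bar U=(1-T^{-2})U+T^{-2}I/N\in\tilde\Omega$. First-order optimality in Step 4 gives
$$V\le\sum_{s=1}^\tau\mathrm{Tr}(\bar UX_s)+\frac{12}\eta\big(\mathcal D(\bar U\|\rho)-\mathcal D(\bar U\|\rho')\big),\qquad 0\le\mathcal D(\bar U\|\rho)\le\log(NT^2).\tag{15}$$
Since $\|Z_t\|_{\rm op}\le\sum_r\delta_r\le aT$, replacing $\bar U$ by $U$ costs at most $2a$ over the whole game.

Embed the comparator in $\Omega_N$ by appending a zero. The blocks on which it is constant form at most $S$ runs, and (15) telescopes along each run. Each of the at most $S-1$ other blocks has $\tau\ge2$, and so $\Phi(G)\le1/\eta$. The comparator loses at least $-\delta_\tau$ in such a block. By (8), the regret there is at most $2/\eta+O(\eta h^2)\sum_s\delta_s^2$. Altogether,
$$\mathrm{TR}(T,S)=O\big(\eta h^2P+S\log(KT)/\eta\big).$$
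The stated bound follows from $aT/n=O(\min\{T/n,\sqrt P\,T^{3/2}/n^2\})$.

**(iii) The budget.** Rules (a) and (b) each end at most $n$ blocks. A block ended by rule (c) has
$$\Phi(G)\ge\tfrac18\Phi(4\tau X_0)>1/(8\eta).$$
Every block has $\Phi(G)\ge0$ and $V\ge\Phi(G)-\delta_\tau$. Sum (15) over all blocks, with $U$ the projector onto the extra coordinate. This $U$ loses at most $3a\tau+\delta_\tau$ per block, so
$$\sum_{\rm blocks}\Phi(G)\le7aT+\frac{12}\eta\log(NT^2).$$
Rule (c) therefore ends at most $7n+96\log(NT^2)$ blocks.

Each full phase multiplies $s$ by at least $1+1/(48h^2)$, and each phase causes at most three switches. A block thus causes $O(h^3)$ switches. The total is $O(h^3(n+\log(KT)))$, which is at most $B$ for a suitable $n=\Theta(B/h^3)$. ∎

## Appendix D. Proof of Theorem 4

Use the construction (5) with
$$Y_j=\frac1d\big(\zeta_j\zeta_j^\top\oplus I_{K-d}\big),$$
where the $\zeta_j$ are independent and uniform on $\{\pm1\}^d$. Since $0\preceq Y_j\preceq I$, we again have $P_\infty\le P$ and (6). Also $\mathbb EY_j=I/d$. Assume $m\ge4d$.

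**(i) The comparator.** For one segment, let $M=\sum_{j=1}^m(\zeta_j\zeta_j^\top-I_d)$, which has zero diagonal. Changing the sign of $\zeta_j$ does not affect $M$, so we may assume $\zeta_j[1]=1$. Then $M_{12},\dots,M_{1d}$ are independent sums of $m$ random signs. By Khintchine's inequality, $\mu=\mathbb E|M_{1i}|$ lies in $[\sqrt{m/2},\sqrt m]$.

Let $s_i\in\{\pm1\}$ be the sign of $M_{1i}$, with ties set to $+1$. By symmetry in $j$, $\mathbb E\,s_i\zeta_j[i]=\mu/m$. Hence $\mathbb E\,s_is_kM_{ik}=\mu^2/m\le1$ for distinct $i,k\ge2$. The unit vector
$$x=\frac1{\sqrt2}\Big(1,-\frac{s_2}{\sqrt{d-1}},\dots,-\frac{s_d}{\sqrt{d-1}}\Big)$$
therefore satisfies
$$\mathbb E\,x^\top Mx\le-\mu\sqrt{d-1}+\frac{d-2}2\le-\frac{\sqrt{md}}4 .$$
Playing $xx^\top$ in each segment has expected total loss at most $\frac Hd(n-S\sqrt{md}/4)$.

**(ii) The learner.** Let $W_j$ be its first prediction in block $j$, and let $\chi_j=d\,\mathrm{Tr}(W_jY_j)$. Then $\mathbb E\chi_j=1$, and the learner loses at least $\frac Hd\chi_j(1-\sigma_j)$ in the block.

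For a unit vector $w$, the variable $\langle\zeta_j,w\rangle$ is $1$-subgaussian, so $\mathbb E\exp(\langle\zeta_j,w\rangle^2/4)\le\sqrt2$. Given $W_j$, the variable $\chi_j$ is a convex combination of such squares and the constant $1$. Hence $\mathbb Ee^{\chi_j/4}\le\sqrt2$, and $\mathbb E(\chi_j-\theta)_+\le3e^{-\theta/4}$. For $n\ge B$, taking $\theta=4\log(n/B)$ gives
$$\mathbb E\sum_j\chi_j\sigma_j\le\theta B+3ne^{-\theta/4}=B\big(4\log(n/B)+3\big).$$
The expected regret is thus at least
$$\frac Hd\Big(\frac{S\sqrt{md}}4-B\big(4\log(n/B)+3\big)\Big).\tag{16}$$

**(iii) The parameters.** First run the construction with $2$ in place of $d$ and $m=\lfloor T/S\rfloor\ge8$. Then $b=1$ and all $\sigma_j$ vanish, so (i) gives regret $\Omega(\sqrt{PS})$.

Next take $m=\lceil CB^2\Lambda^2/(S^2d)\rceil$ for a large constant $C$. Then $m\ge4d$, $n\ge B$, $S\sqrt{md}\ge\sqrt C\,B\Lambda$ and $\log(n/B)=O(\log C+\Lambda)$. If $n\le T$, then (16) is at least $HB\Lambda/d$. Substituting $n=\Theta(B^2\Lambda^2/(Sd))$ into (6) gives the minimum in the theorem. If $n>T$, that minimum is $O(\sqrt{PS})$. ∎

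## Appendix E. Proofs of Lemmas

### E.1 Proof of Lemma 1

The optimality conditions of (3) give the usual optimistic inequality (Rakhlin and Sridharan, 2013). For $u\in\mathcal Q$,
$$\langle q_t-u,v_t\rangle\le\langle q_t-\tilde q_{t+1},v_t-v_{t-1}\rangle+\frac1\eta\big(\mathcal D(u\|\tilde q_t)-\mathcal D(u\|\tilde q_{t+1})\big).$$
Negative entropy is $\frac12$-strongly convex on $\mathcal Q$ with respect to $\|\cdot\|_1$, so $\|q_t-\tilde q_{t+1}\|_1\le2\eta\Delta_t$. For $u=e_i+\mathbf 1/N$ we have $q_t-u=w_t-e_i$, and $\mathcal D(u\|q)\le2\log(N+1)$ for all $q\in\mathcal Q$. Summing over each piece of the comparator proves the regret bound.

The second update in (3) has the form $\tilde q_{t+1}[i]=\max\{1/N,\ \tilde q_t[i]e^{\mu_t-\eta v_t[i]}\}$. Since $v_t\ge0$ and the total mass is preserved, $\mu_t\ge0$. Thus $\tilde q_{t+1}\le e^{\mu_t}\tilde q_t$, and for every $i$,
$$\mathrm{TV}(\tilde q_t,\tilde q_{t+1})\le2(1-e^{-\mu_t})\le2\mu_t\le2\eta v_t[i]+2\log\frac{\tilde q_{t+1}[i]}{\tilde q_t[i]} .$$
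The logarithms telescope to at most $\log(N+1)$. The triangle inequality along $q_t,\tilde q_{t+1},\tilde q_{t+2},q_{t+1}$ completes the proof. ∎

### E.2 Proof of Lemma 2

The first two inequalities follow from $\sum_t\delta_t\le\sqrt{PT}$ and $n\le T$.

Suppose the $i$-th reset ends a stretch of $k_i$ rounds with path-length $P_i$. The selected expert had zero excess loss just before the stretch. Its excess loss is therefore at most $2\sqrt{k_iP_i}$ in each round of the stretch, so $\lambda\le2k_i^{3/2}P_i^{1/2}$. If there are $r$ resets, Hölder's inequality gives
$$r\sqrt{\lambda/2}\le\sum_ik_i^{3/4}P_i^{1/4}\le T^{3/4}P^{1/4}=n\sqrt{\lambda/2}.$$

We always have $x_{t-1}[A_t]<\lambda$, and so $y_t\le2\lambda+2\delta_t$. Rounds without a reset contribute less than $\lambda$ per stretch. Hence $\sum_ty_t\le(n+1)\lambda+2n\lambda+n\lambda\le5n\lambda$. Finally, $y_t^2\le2\lambda y_t+y_t^2/2+2\delta_t^2$, so $\sum_ty_t^2\le\sum_t(4\lambda y_t+4\delta_t^2)\le21n\lambda^2$. ∎

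### E.3 Proof of Lemma 3

If $I_t\sim p_t$, the law of $I_{t+1}$ is
$$\frac{(p_{t+1}-p_t)_++\min\{p_t,p_{t+1}\}+\epsilon_tp_{t+1}}{1+\epsilon_t}=p_{t+1},$$
and a refresh has probability at most $\epsilon_t$. Jumps are independent, and their expected number is at most $M$. So more than $k$ jumps occur with probability at most $e^{(e-1)M-k}\le e^{-k/8}$.

Group the steps by the value of $\lfloor2(\epsilon_1+\dots+\epsilon_t)\rfloor$. There are at most $2M+1\le k/4$ groups. Condition on a refresh at step $t$ and on the earlier history. Then $I_{t+1}\sim p_{t+1}$, so each later step $s$ is a refresh with probability at most $\epsilon_s$. With conditional probability at least $1/2$, this refresh is therefore the last of its group.

If more than $k$ refreshes occur, at most $k/4$ of the first $k$ are last in their groups. This has probability at most $\Pr[\mathrm{Bin}(k,1/2)\le k/4]\le e^{-k/8}$. ∎

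### E.4 Proof of Lemma 4

Let $W$ attain $\Phi(G)$, and let $\beta=\mathcal D(W\|\rho)$. Then $\beta\le1/6$ and $\mathrm{Tr}(WG)\le1/\eta$. Let $(w_i,u_i)$ and $(r_j,v_j)$ be the eigenpairs of $W$ and $\rho$. The numbers $\pi_{ij}=w_i\langle u_i,v_j\rangle^2$ form a distribution, so Jensen's inequality gives the known bound
$$c:=\mathrm{Tr}(W^{1/2}\rho^{1/2})=\sum_{i,j:\,w_i>0}\pi_{ij}\sqrt{r_j/w_i}\ge e^{-\beta/2}.$$
Take $x=W^{1/2}/c-\psi\in\mathcal H$. Then $|x|^2=c^{-2}-1\le2\beta$. The objective at $x$ equals
$$\frac{2|x|^2}\eta+(1+|x|^2)\mathrm{Tr}(WG)\le\mathrm{Tr}(WG)+\frac{3|x|^2}\eta\le\Phi(G).\qquad∎$$

### E.5 Proof of Lemma 5

We expand the squared norm of a sum over dyadic scales, as in Peligrad and Utev (2005). Set $g_t=0$ for $t>m'$, which does not affect the left side. Let $\kappa=1/(2h)$, and let $Q_k$ be the sum of $\|g_J\|^2$ over the dyadic intervals $J$ of length $2^k$. Then $Q_{k+1}-Q_k=2\sum(g_J,g_{J'})$, where the sum runs over the pairs of halves at level $k$.

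The option for the pair $(J,J')$ contributes at most $\gamma_k\big(-2(g_J,g_{J'})+\kappa\|g_J\|^2\big)$ to the expected sum. Since $\gamma_{k-1}=(1+2\kappa)\gamma_k$, level $k$ contributes at most
$$\gamma_k\big((1+\kappa)Q_k-Q_{k+1}\big)=\gamma_{k-1}Q_k-\gamma_kQ_{k+1}-\kappa\gamma_kQ_k .$$
The single-round options contribute exactly $4\gamma\sum_{t\le m'}\|g_t-g_{t-1}\|^2-4\gamma Q_0$. Using $\gamma_{-1}\le e\gamma$ and $\gamma_{L-1}=\gamma$, the expected sum is at most
$$-\gamma Q_L+4\gamma\sum_{t\le m'}\|g_t-g_{t-1}\|^2-\gamma Q_0-\kappa\sum_{k<L}\gamma_kQ_k .$$
For the remaining term, the AM-GM inequality gives
$$\begin{aligned}
\theta\,\mathbb E\|\xi_{m'}\|&\le\theta\sum_{k<L}\gamma_k\sqrt{Q_k}+4\gamma\theta\big(\|g_{m'}\|+\|g_{m'}-g_{m'-1}\|\big)\\
&\le\kappa\sum_{k<L}\gamma_kQ_k+\gamma Q_0+\gamma\|g_{m'}-g_{m'-1}\|^2+\Big(\frac{eh^2}2+8\Big)\gamma\theta^2 .
\end{aligned}$$
Adding the two bounds proves the lemma, since $Q_L=\|\sum_{t=1}^{m'}g_t\|^2$. ∎
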